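# A Short Proof of the Local Stability and Linear Convergence of the Basic Trust-Region Method with Cauchy Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Muoi and Yen proved that the Basic Trust-Region Algorithm, with second-order Taylor models and Cauchy steps, is locally stable and R-linearly convergent near a nonsingular local minimizer of a twice continuously differentiable function. We give a short, self-contained proof of their theorem. One application of the Cauchy–Schwarz inequality shows that, near such a minimizer, the Cauchy step contracts the Euclidean distance to it. Stability, convergence, and a Q-linear rate follow together.

**Keywords** Unconstrained optimization · Trust-region method · Cauchy point · Stability · Q-linear convergence

**Mathematics Subject Classification** 90C30 · 90C26 · 49M37

## 1 Introduction

Trust-region methods [1] minimize a smooth function by decreasing, at each iteration, a model of it on a ball of adjustable radius. The most elementary step for this purpose is the Cauchy step, which minimizes the model along the negative gradient within the ball.

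Muoi and Yen [2, Theorem 3.1] showed that the Basic Trust-Region Algorithm (BTR Algorithm), with Taylor models and Cauchy steps, is locally stable and R-linearly convergent near a nonsingular local minimizer $x_*$ of a $C^2$ function $f$. Their proof adapts Ruszczyński's analysis of steepest descent [3, pp. 226–227]. It bounds the decrease of $f$ in terms of the gradient, applies a gradient-domination inequality, and converts the resulting decay of $f(x_k)-f(x_*)$ into an estimate of $\|x_k-x_*\|$. Rebjock and Boumal [4, Theorem 4.9] later analyzed Cauchy steps near possibly non-isolated minimizers satisfying the Polyak–Łojasiewicz condition. In that wider setting, which we do not treat, they rely on capture theorems built on vanishing steps and bounded path length.

Our purpose is to prove the theorem of [2] without these tools. We estimate $\|x_k-x_*\|$ directly, and use values of $f$ only to check that the step is accepted. The argument needs one ball and no auxiliary lemma. It also gives somewhat more than [2]: the ball is invariant, its radius does not depend on the initial trust-region radius, and the rate is Q-linear.

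The ingredients are classical. For strongly convex quadratic functions, Hestenes and Stiefel [5, Theorem 6:3] showed that each conjugate gradient step, and so in particular an exact steepest descent step, shortens the Euclidean error. Our main estimate is a version of this last fact that tolerates a varying Hessian and a truncated step. Writing the gradient as an averaged Hessian applied to the error is a standard device for gradient methods (see, e.g., [6, Chapter 1]). Also close to our work is that of Carlsson et al. [7, Theorem 3]. They prove local convergence of the gradient method with the untruncated Cauchy step length, using the norm induced by $\nabla^2 f(x_*)$; their iteration has no trust region or ratio test. What we add is the observation that a single comparison between Hessians yields both the Euclidean contraction and the success of the ratio test.

The algorithm is described in Sect. 2. Section 3 contains the theorem, its proof, and an example. Section 4 concludes the paper.

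## 2 The Basic Trust-Region Algorithm

Let $f:\mathbb{R}^n\to\mathbb{R}$ be twice continuously differentiable, and consider the problem

$$\min\{f(x)\ :\ x\in\mathbb{R}^n\}. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\bar B(x,\delta)$ for the closed ball with center $x$ and radius $\delta$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. The version of the BTR Algorithm [1, p. 116] studied in [2] is the following.

**Step 0: Initialization.** Fix $x_0\in\mathbb{R}^n$, $\Delta_0>0$, $0<\eta_1\le\eta_2<1$, and $0<\gamma_1\le\gamma_2<1$. Put $k=0$.

**Step 1: Model.** With $g_k=\nabla f(x_k)$ and $H_k=\nabla^2 f(x_k)$, let

$$m_k(x)=f(x_k)+\langle g_k,x-x_k\rangle+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle .$$

**Step 2: Cauchy point.** If $g_k=0$, put $x_j=x_k$ for all $j>k$ and stop. Otherwise, let $x_k^C=x_k-t_k^Cg_k$, where $t_k^C$ solves

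$$\min\big\{m_k(x_k-tg_k)\ :\ 0\le t\le \Delta_k/\|g_k\|\big\}. \tag{2}$$

**Step 3: Ratio test.** Let

$$\rho_k=\frac{f(x_k)-f(x_k^C)}{m_k(x_k)-m_k(x_k^C)}.$$

Put $x_{k+1}=x_k^C$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 4: New radius.** Choose any

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,+\infty[ & \text{if } \rho_k\ge\eta_2,\\ [\gamma_1\Delta_k,\Delta_k] & \text{if } \eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k] & \text{if } \rho_k<\eta_1,\end{cases}$$

and return to Step 1 with $k+1$ in place of $k$.

Iteration $k$ is *very successful* if $\rho_k\ge\eta_2$. In that case, $x_{k+1}=x_k^C$ and $\Delta_{k+1}\ge\Delta_k$.

## 3 Local Convergence and Stability

**Definition 3.1** A point $x_*$ is a *nonsingular local minimizer* of (1) if $\nabla f(x_*)=0$ and $\nabla^2 f(x_*)$ is positive definite.

**Definition 3.2** (See, e.g., [8, Chapter 9]) A sequence $x_k\to x_*$ converges *R-linearly* if $\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}<1$. It converges *Q-linearly* if, for some $q\in\,]0,1[$, one has $\|x_{k+1}-x_*\|\le q\|x_k-x_*\|$ for all large $k$.

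Assertions (i)–(iii) below give [2, Theorem 3.1], with the two radii $\delta$ and $\delta_1$ of that statement equal.

**Theorem 3.1** *Let $f$ be twice continuously differentiable, and let $x_*$ be a nonsingular local minimizer of* (1)*. There is $\delta>0$, depending only on $f$, $x_*$, and $\eta_2$, with the following property. For each $\Delta_0>0$, there is $q\in\,]0,1[$ such that every sequence generated by the algorithm of Sect. 2 from a point $x_0\in\bar B(x_*,\delta)$ satisfies*

$$\|x_{k+1}-x_*\|\le q\,\|x_k-x_*\|\qquad\forall k\ge0. \tag{3}$$

*Consequently,*

(i) *$x_k\in\bar B(x_*,\delta)$ for all $k$;*

(ii) *$x_k\to x_*$;*

(iii) *the convergence is Q-linear and R-linear.*

*Proof* Let $2\alpha>0$ be the smallest eigenvalue of $\nabla^2 f(x_*)$, and let $\beta=\|\nabla^2 f(x_*)\|+\alpha$. By continuity, there is a ball $B=\bar B(x_*,\delta)$ such that $\|\nabla^2 f(x)-\nabla^2 f(y)\|\le(1-\eta_2)\alpha$ for all $x,y\in B$. Then

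$$\alpha I\preceq\nabla^2 f(y)\preceq\beta I,\qquad \nabla^2 f(y)\preceq(2-\eta_2)\nabla^2 f(x)\qquad\forall x,y\in B. \tag{4}$$

The first two inequalities follow by comparison with $\nabla^2 f(x_*)$. The third holds because $\nabla^2 f(y)-\nabla^2 f(x)\preceq(1-\eta_2)\alpha I\preceq(1-\eta_2)\nabla^2 f(x)$. Put

$$\tau=\frac1\beta\min\Big\{1,\frac{\Delta_0}{\delta}\Big\},\qquad q=(1-\eta_2\alpha\tau)^{1/2}\in\,]0,1[.$$

Suppose that $x_k\in B\setminus\{x_*\}$ and $\Delta_k\ge\Delta_0$. Write $e=x_k-x_*$, $g=g_k$, and $h=\langle g,H_kg\rangle$. Since $\nabla f(x_*)=0$,

$$g=Ae,\qquad\text{where}\quad A=\int_0^1\nabla^2 f(x_*+se)\,ds .$$

Averaging (4) gives $\alpha I\preceq A\preceq\beta I$ and $A\preceq(2-\eta_2)H_k$. Thus $0<\|g\|\le\beta\delta$ and, by (4), $0<h\le\beta\|g\|^2$. The objective in (2) equals $f(x_k)-t\|g\|^2+\frac12t^2h$, so the solution of (2) is $t=\min\{\|g\|^2/h,\ \Delta_k/\|g\|\}$. In particular,

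$$t\ge\tau\qquad\text{and}\qquad th\le\|g\|^2. \tag{5}$$

*The Cauchy point is closer to $x_*$.* By (5) and the Cauchy–Schwarz inequality for the inner product $\langle\cdot,A\,\cdot\rangle$,

$$th\|g\|^2\le\|g\|^4=\langle g,Ae\rangle^2\le\langle g,Ag\rangle\langle e,Ae\rangle\le(2-\eta_2)\,h\,\langle g,e\rangle. \tag{6}$$

Cancel $h$, and use $t\ge\tau$ and $\langle g,e\rangle=\langle Ae,e\rangle\ge\alpha\|e\|^2$, to get

$$\|x_k^C-x_*\|^2=\|e\|^2-2t\langle g,e\rangle+t^2\|g\|^2\le\|e\|^2-\eta_2t\langle g,e\rangle\le q^2\|e\|^2. \tag{7}$$

*The iteration is very successful.* By (5), the predicted reduction $p=m_k(x_k)-m_k(x_k^C)=t\|g\|^2-\frac12t^2h$ is positive. By (7), the segment from $x_k$ to $x_k^C$ lies in $B$. Hence Taylor's formula, (4), and (5) give, for some $\xi$ on this segment,

$$\begin{aligned} f(x_k)-f(x_k^C)&=t\|g\|^2-\tfrac12t^2\langle g,\nabla^2 f(\xi)g\rangle\\ &\ge t\|g\|^2-\tfrac12(2-\eta_2)t^2h\\ &=\eta_2\,p+(1-\eta_2)\,t\,\big(\|g\|^2-th\big)\ \ge\ \eta_2\,p . \end{aligned}$$

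So $\rho_k\ge\eta_2$, and therefore $x_{k+1}=x_k^C\in B$ and $\Delta_{k+1}\ge\Delta_k\ge\Delta_0$.

By induction, (7) proves (3) as long as $x_k\ne x_*$. If some iterate equals $x_*$, so do all later ones, and (3) remains true. Finally, (3) gives $\|x_k-x_*\|\le q^k\delta$, and (i)–(iii) follow. □

*Remark 3.1* Lines (6) and (7) replace four parts of the proof in [2]: the gradient-domination inequality (Lemma 3.2 there), the verification that the trust-region constraint is inactive, the geometric decay of $f(x_k)-f(x_*)$, and the passage from function values back to distances. That passage costs the square root of a condition number, which is why [2] needs a second, larger ball. Moreover, (7) involves $f$ only on the segment from $x_*$ to $x_k$. It therefore places the trial point in $B$ before Taylor's formula is applied, and no separate bound on the step length is required.

We end this section with an instance of the familiar zigzagging of steepest descent. Since $x_k^C-x_*=(I-tA)e$, one might hope to replace (6) by the bound $\|I-tA\|<1$, as is done for short fixed steps. The example shows that this bound can fail arbitrarily close to $x_*$. It also shows that the convergence need not be superlinear.

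*Example 3.1* Let $f(u,v)=\frac12u^2+3v^2$, so that $x_*=0$ and $A=H_k=\operatorname{diag}(1,6)$. The model is exact, so every iteration is very successful. Take $x_0=c\,(12,1)$ with $0<c\le\Delta_0/7$. Then

$$t_0^C=\tfrac12,\qquad x_1=c\,(6,-2),\qquad t_1^C=\tfrac15,\qquad x_2=\tfrac25\,x_0,$$

both steps being shorter than $7c\le\Delta_0$. Here $\|I-t_0^CA\|=2$, although $\|x_1\|<\|x_0\|$. Repeating the computation gives $x_{k+2}=\frac25x_k$ for all $k$, whence $\|x_k\|^{1/k}\to\sqrt{2/5}>0$.

## 4 Conclusions

Near a nonsingular local minimizer of a $C^2$ function, the BTR Algorithm with Taylor models accepts every Cauchy step, and every such step contracts the Euclidean distance to the minimizer. Both facts come from the comparison $\nabla^2 f(y)\preceq(2-\eta_2)\nabla^2 f(x)$. Together, they give the theorem of Muoi and Yen with a Q-linear rate. Positive definiteness of the Hessian is used throughout, so the argument does not cover the non-isolated minimizers of [4].
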